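# Sampling and Volume Computation in Nearly Linear Memory, with an Application to Split Feasibility and Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $V$ be convex and $\kappa$-Lipschitz on the unit ball of $\mathbb R^d$, given by a deterministic evaluation oracle of arbitrary precision, and put $N=d\log\kappa/\varepsilon$. We give a randomized algorithm that samples the density proportional to $e^{-V}$ within total variation $\varepsilon$. It stores $d\log\kappa\,(\log N)^{O(1)}$ bits and runs in time quasi-polynomial in $N$. The same bounds hold for approximately sampling the solutions, in a ball, of a split feasibility problem with Lipschitz constraints and a known Slater margin, and for estimating their volume and centroid. Finally, we apply the result to Bayesian signal recovery.

**MSC:** 90C25; 68W20; 52A20

**Keywords:** split feasibility problem; log-concave sampling; volume computation; limited memory

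## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$u\in C=\{c\le0\}\quad\text{with}\quad Au\in Q=\{q\le0\},\tag{1.1}$$

where $u\in\mathbb R^d$, $A$ is a matrix, and $c,q$ are convex. Byrne's CQ algorithm [2] is

$$u_{n+1}=P_C\big(u_n-\lambda_nA^*(I-P_Q)Au_n\big).\tag{1.2}$$

Yang [3] replaced the two sets by half-spaces, and Wang and Yu [4] by balls. López et al. [5] removed the need to know $\|A\|$. Kitkuan and Muangchoo [6] combined balls, inertia and self-adaptive steps, and applied them to compressed sensing.

These methods store only a few vectors: a ball takes $d+1$ numbers, while an ellipsoid takes order $d^2$. However, they return one unspecified solution. In an underdetermined recovery problem one would like a typical solution, or the mean of all solutions.

Random walks answer such questions [7–9], but there has been a choice between two costs. Suppose the ratio of outer to inner radius is $\kappa$. A walk in the given coordinates stores one point and takes time polynomial in $\kappa$. Rounding the set reduces the time to a polynomial in $d$ and $\log\kappa$, but the rounding algorithms known to us [9–11] store a $d\times d$ matrix.

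For minimization, Woodworth and Srebro [12] asked whether this choice is forced. Polynomial lower bounds appear in [13, 14]. The recursive method of [15] uses linear memory, but exponentially many queries in $d$. Blanchard [16] showed that, for separation oracles, small memory can force a polynomial dependence on $\kappa$; see also [17].

We show that, when function values are available, even sampling and volume computation escape this dependence. With $N=d\log\kappa/\varepsilon$, Theorem 3.7 and Corollary 3.8 give

$$\text{memory }\ d\log\kappa\,(\log N)^{O(1)},\qquad\text{time }\ N^{O(\log(2+\log\kappa/\log N))}.\tag{1.3}$$

This is the memory of polylogarithmically many points. For fixed $\varepsilon$ and $\kappa=d^s$ with $2\le s\le d$, the time is $d^{O(\log s)}$, against $d^{O(s)}$ for a walk without rounding.

The idea is to store a short description of points where useful gradients can be recomputed. Blanchard [16, Section 3.1] observed that this is possible for cubes and for Nemirovski's function. We obtain such a description for every norm. The main step is Lemma 3.3(iii), whose change of variables is related to objective perturbation in differential privacy [18]. We combine it with a comparison theorem of Bizeul and Klartag [19].

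## 2. Preliminaries

Let $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $|v|_M=(v^TMv)^{1/2}$. Implied constants are absolute. For convex $\phi$, at a point $x$ of differentiability, put
$$\mathrm{Br}_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\ge0.$$
A *$\kappa$-norm* is a norm $p$ with $|v|/\kappa\le p(v)\le|v|$.

An *oracle* returns the value of a function at a dyadic point to any requested precision, and repeats its answer when the question is repeated. *Time* counts bit operations and oracle calls. *Memory* counts all working bits, including random bits that are read again. Continuous samples are represented by dyadic approximations. A matrix is *implicit* if a deterministic routine can recompute any entry from a stored string and the oracle.

**Lemma 2.1.** [9, 20–22] *Let $X\in\mathbb R^r$ have a density proportional to $e^{-V}$, with $V$ convex, mean $\bar x$ and covariance $\Sigma$. Its marginals are log-concave, and:*

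(i) $\Pr(|X-\bar x|_{\Sigma^{-1}}>t\sqrt r)\le e^{1-t}$;

(ii) *if $\Sigma=I$, its density is at most* $2^{8r}r^{r/2}$;

(iii) $|\mathbb E\langle v,X-\bar x\rangle^3|\le2|v|_\Sigma^3$;

(iv) *if $V$ is $\sigma^2$-strongly convex, then* $\Sigma\preceq\sigma^{-2}I$;

(v) $\mathbb EV(X)\le\inf V+r$.

**Lemma 2.2.** [19, Corollary 1.6] *Let $X\in\mathbb R^d$ be centered and log-concave, and let $G$ be the centered Gaussian with the same covariance. Then $\mathbb E\mu(G)\le O(\log d)\,\mathbb E\mu(X)$ for every finite, nonnegative, positively homogeneous convex function $\mu$.*

**Lemma 2.3.** [8, 23] *Let a convex body in $\mathbb R^{d+1}$ have diameter at most $R_1$ and contain a known unit ball. Suppose its gauge about the center of that ball has an oracle. Then the density proportional to $e^{-s}$ on the body, where $s$ is the last coordinate, can be sampled within total variation $\eta$ in time $(dR_1/\eta)^{O(1)}$ and memory $O(d\log(dR_1/\eta))$.*

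The sampler is the Metropolis walk on a grid, with a steep Lipschitz penalty on the gauge. It stores the current cell and returns a uniform point of the last one.

**Lemma 2.4.** [24] *A seed of $O((b+\log(mW/\eta))\log m)$ bits generates $m$ blocks of $b$ bits with the following property. An automaton with $W$ states, reading the blocks once in order, distinguishes them from independent uniform blocks with advantage at most $\eta$. Each block is computable in time polynomial, and memory linear, in the seed length.*

The last two lemmas are standard; compare [25] and [26].

**Lemma 2.5.** *Let $M\succeq2^{-b}I$ be implicit with $b$-bit dyadic entries, $b\ge\log d$. There is an implicit dyadic $T$ with $|z|/2\le|Tz|_M\le2|z|$. Computing an entry takes $(db)^{O(1)}$ operations and queries to $M$, and $O(db)$ bits.*

*Proof.* Let $M_j$ be the leading $j\times j$ block. The vectors $\mathrm{adj}(M_j)e_j/(\det M_j\det M_{j-1})^{1/2}$ are $M$-orthonormal. Round them to $O(b)$ bits to get the columns of $T$.

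After scaling, each determinant needed is an integer of $O(db)$ bits. Modulo a small prime exceeding $d$, compute the traces of powers by repeated matrix–vector products, and apply Newton's identities. Combine the residues, one prime at a time, by Chinese remaindering. ■

**Lemma 2.6.** *If $p$ is convex and $1$-Lipschitz and $X$ has density $\varphi$, then for $s>0$,*
$$\mathbb E\Big|\frac{p(X+se_j)-p(X)}s-\partial_jp(X)\Big|\le\|\varphi(\cdot-se_j)-\varphi\|_{L^1}.$$

*Proof.* The quotient lies between $\partial_jp(X)$ and $\partial_jp(X+se_j)$, and $|\partial_jp|\le1$. ■

## 3. Main Results

We first give an algorithm that rounds a norm, and then derive the sampler from it.

Fix a power of two $D\ge d\log\kappa$ that exceeds a sufficiently large absolute constant. It stays fixed during the recursion. Put
$$\lambda=\log D,\quad k=D^{300},\quad m=kD^4,\quad n=D^5,\quad K=\lceil\lambda^7\rceil,\quad R=mD^6,\quad\kappa_0=D^\alpha,$$
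where $\alpha$ is a sufficiently large absolute constant. For $\kappa>\kappa_0$, let $\sigma$ be the power of two in $(\kappa^{-1/4}/2,\kappa^{-1/4}]$, and put
$$\delta=\sigma/D,\qquad h=\delta/D,\qquad\rho=mD^2/\sigma.$$
Let $\Theta$ be a dyadic grid in $[-1,1]^K$ that contains $0$ and has mesh of order $\kappa^{-3}$.

---

**Algorithm 1:** $\mathrm{Round}(p,\kappa)$, for a $\kappa$-norm $p$.

**Initial:** If $\kappa\le\kappa_0$, return $I$. Otherwise attempt Steps 1–4, at most $\lceil2\lambda^2\rceil$ times. Samples are drawn one at a time by Lemma 3.1.

**Step 1.** Put $\hat p=p+\sigma|\cdot|$. Draw $y_1,\dots,y_n$ with density proportional to $e^{-\hat p}$. With independent standard Gaussians $\gamma_l$, store
$$w=\frac1{4D\sqrt n}\sum_l\gamma_l\nabla\hat p(y_l).$$

**Step 2.** Store a seed that generates $\xi_1,\dots,\xi_m\in h\mathbb Z^d\cap[0,\rho)^d$ by Lemma 2.4. Define
$$p_i(x)=\frac{p(x+\xi_i)}m,\quad\Phi=\sum_ip_i+\frac{\sigma^2}2|\cdot|^2,\quad V=\Phi-\langle w,\cdot\rangle,\quad\pi=\pi_w\propto e^{-V}.$$

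**Step 3.** Draw $x_l,x_l'\sim\pi$ for $l\le n$, and $\zeta$ uniform in $[0,1/D]^d$. With fresh Gaussians, store $a$ and $Z=(z_1,\dots,z_K)$, where
$$a=\zeta+\frac1n\sum_lx_l,\qquad z_j=\frac1{\sqrt{2n}}\sum_l\gamma_{jl}(x_l-x_l').$$
For $\theta\in\Theta$, let $g_{i,\theta}$ approximate $\nabla p(a+Z\theta+\xi_i)$ by difference quotients, rounded to $O(\log\kappa)$ bits.

**Step 4.** Start with an empty list $\mathcal L$ of pairs $(i,\theta)$, and repeat the following.

(a) Obtain $T$ from Lemma 2.5 for $M=\sigma I+\delta^{-4}\sum_{\mathcal L}g_{i,\theta}g_{i,\theta}^T$. Compute each $p(Te_j)$ to within $1$. If none exceeds $R$, go to Step 5. Otherwise let $v=Te_j/|Te_j|$ for an offending $j$.

(b) Enumerate candidates. Every $(i,0)$ is one. For each of $D^{50}$ fresh samples $x\sim\pi$, each $i$, and each power of two $r\in[\kappa^{-1},\kappa]$, a further candidate is $(i,\theta)$, where $\theta\in\Theta$ minimizes
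$$\psi(\theta)=\max_\pm\mathrm{Br}_{p_i}(a+Z\theta\pm rv,x)$$
over $[-1,1]^K$ to within $1/k$.

(c) Add to $\mathcal L$ one candidate with $|\langle g_{i,\theta},v\rangle|\ge\delta/2$. If there is none, the attempt fails.

**Step 5.** Put $T_1=T/(2RD)$ and return $T_1\cdot\mathrm{Round}(p\circ T_1,\kappa^{9/10})$.

---

Neither $M$, $T$ nor the family of gradients is stored. A subroutine that exceeds its time or memory bound is stopped and counted as a failure.

**Lemma 3.1.** *Let $U$ be convex and $L$-Lipschitz on $\mathbb B$, with $L\ge3$, and let $0<\varepsilon\le1/2$. There is $H=(d\log L/\varepsilon)^{O(1)}$ such that the density proportional to $e^{-U}$ on $\mathbb B$ can be sampled using $O(\log L)$ successive calls to Round on $HL$-norms, and $(H\kappa_0)^{O(1)}$ further operations and applications of their outputs. The total variation error is at most $\varepsilon$ plus the failure probabilities of those calls.*

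*Proof.* Let $J=\lceil\log_22L\rceil$, $\eta=\varepsilon/(10J)$ and $H=4(d+1)^2/\eta$. We sample successively from $W=2^{j-J}U$, for $j=0,\dots,J$. For the analysis normalize $\min W=0$, and write $S_t=\{x\in\mathbb B:W\le t\}$. Convexity gives $S_1-S_1\supset\mathbb B/L$.

Call $a$ *$t$-central* if $a+(S_1-S_1)/t\subset S_t$. The origin is $H$-central when $j=0$. A point that is $H/2$-central for $W$ is $H$-central for $2W$.

Let $o$ be the centroid of $S_1$, so that $o+(S_1-S_1)/(d+1)\subset S_1$. With $\beta=\eta/(d+1)$, every point of $\beta o+(1-\beta)S_{d/\eta}$ is $H/4$-central. By convexity and Lemma 2.1(v), this set has probability at least
$$(1-\beta)^de^{-\beta}(1-\eta)\ge1-2\eta.$$
After rounding to accuracy $1/(HL)$, such a point is still $H/2$-central. So it suffices to sample when an $H$-central point $a$ is known.

Consider $\mathcal M=\{z:a\pm z\in\mathbb B,\ W(a\pm z)\le W(a)+H\}$. We have $(S_1-S_1)/H\subset\mathcal M\subset\mathbb B$. Its gauge, which is evaluated by bisection, is therefore a multiple of an $HL$-norm. After scaling, Round gives $T$ with $\mathbb B\subset T^{-1}\mathcal M\subset\kappa_0\mathbb B$. The body
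$$\{(z,s):a+Tz\in\mathbb B,\ W(a+Tz)-W(a)\le s\le3H\}$$
contains the unit ball about $(0,2H)$. Its diameter is $O(H^2\kappa_0)$, since $S_{4H}-S_{4H}\subset4H^2\mathcal M$.

Apply Lemma 2.3 and return $a+Tz$. Truncating at $s=3H$ removes probability at most $(d+1)/(3H)\le\eta$. Summing the errors proves the lemma. ■

In Lemmas 3.2–3.5 all samples and gradients are exact. Their errors are treated in Lemma 3.6.

**Lemma 3.2.** *A seed of $O(d\lambda\log\kappa)$ bits gives the following with probability at least $1-1/D$. Let $x,y\in3\sigma^{-2}\mathbb B$ with $|x-y|\le2D/\sigma$, let $|v|=1$, and let $g_i\in\partial p(x+\xi_i)$ and $g_i'\in\partial p(y+\xi_i)$. If $\langle g_i',v\rangle\le\delta$ for all $i$, then $\langle g_i,v\rangle>3\delta$ for at most $D^2$ indices.*

*Proof.* Fix a subgradient $g(z)$ at each $z\in h\mathbb Z^d$. Let $x_0,y_0$ be lattice points nearest to $x+v$ and $y-v$, and let $v_0$ be nearest to $v$ in an $h$-net of the sphere. Monotonicity of $\partial p$ and $3\sqrt d\,h<\delta$ give
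$$\langle g(x_0+\xi_i),v_0\rangle\ge\langle g_i,v\rangle-\delta,\qquad\langle g(y_0+\xi_i),v_0\rangle\le\langle g_i',v\rangle+\delta.$$
Put $E=\{z:\langle g(z),v_0\rangle>2\delta\}$. A violation implies that no $y_0+\xi_i$ lies in $E$, while more than $D^2$ of the points $x_0+\xi_i$ do.

Fix $(x_0,y_0,v_0)$ and suppose first that the shifts are independent and uniform. The probabilities of $x_0+\xi_i\in E$ and $y_0+\xi_i\in E$ differ by at most $\sqrt d\,|x_0-y_0|/\rho\le1/m$. If the second is at least $D^2/(10m)$, the first requirement has probability at most $e^{-D^2/10}$. Otherwise Chernoff's inequality gives the same bound for the second requirement.

There are $e^{O(d\log\kappa)}\le e^{O(D)}$ triples, and each event is tested by an automaton with $m+2$ states. Apply Lemma 2.4 with $\log(1/\eta)$ a large multiple of $d\log\kappa$, and take a union bound. ■

Let $\bar x$ and $\Sigma$ be the mean and covariance of $\pi$. Write $\|v\|=|v|_{\Sigma^{-1}}$ and $\|g\|_*=|g|_\Sigma$. For $\|e\|=1$, the variable $Y_e=\langle\Sigma^{-1}e,x-\bar x\rangle$ has mean $0$ and variance $1$. Integration by parts gives
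$$\mathbb E_\pi\nabla V=0,\qquad\mathbb E_\pi[Y_e\,\partial_eV]=1.\tag{3.1}$$
In particular,
$$\nabla V=\sum_i(\nabla p_i-\mathbb E_\pi\nabla p_i)+\sigma^2(x-\bar x).\tag{3.2}$$
These identities, Cauchy–Schwarz and Lemma 2.1(iv) give $\sigma|v|\le\|v\|\le2|v|$.

Define the convex sets
$$W_i(x)=\{y:k\,\mathrm{Br}_{p_i}(y,x)\le3\log m\}.$$
They play the role of facets of $p_i$. Part (iii) below says that, after the random tilt $w$, these facets are large.

**Lemma 3.3.** *For any fixed shifts, with probability $1-O(1/D)$ over Step 1, we have $|w|\le1$, $|\bar x|\le2\sigma^{-2}$, and:*

(i) $p(v)\le D^5\sqrt{m/\sigma}\,\|v\|$ *for all $v$;*

(ii) $(\mathbb E_\pi\|\nabla V\|_*^{3/2})^{2/3}\le D^8$;

(iii) *outside a set of $x$ of $\pi$-measure at most $1/m$, we have $\pi(W_i(x))\ge m^{-3}$ for every $i$.*

*Proof.* Let $y$ have density proportional to $e^{-\hat p}$, and put $F=\mathbb E\nabla\hat p(y)\nabla\hat p(y)^T$. Since $v=\mathbb E[\langle\nabla\hat p(y),v\rangle y]$ and $\mathbb E\hat p(y)^2=d(d+1)$,
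$$|v|_F\le\hat p(v)\le(d+1)|v|_F.$$
Hence $|\nabla\hat p|_{F^{-1}}\le d+1$. By Chebyshev's inequality, the empirical version of $F$ lies between $F/2$ and $2F$ with probability $1-O(1/D)$. Condition on such $y_l$. Then $w$ has a centered Gaussian density $\nu$, whose covariance $\Gamma$ satisfies
$$D^{-3}\hat p(v)\le|v|_\Gamma\le\hat p(v)/(2D).\tag{3.3}$$
The event $\mathcal E=\{|w|_{\Gamma^{-1}}\le D\}$ fails with probability $e^{-\Omega(D^2)}$. On $\mathcal E$ we have $|\langle w,v\rangle|\le\hat p(v)/2$. Thus $|w|\le1$, and $|\bar x|\le2\sigma^{-2}$ by (3.1).

(i) Lemma 2.1(v) and Jensen's inequality give $V(\bar x)\le V(0)+d$. So, on $\mathcal E$,
$$2\langle w,\bar x\rangle\le p(\bar x)+\tfrac{\sigma^2}2|\bar x|^2+\tfrac12\le\langle w,\bar x\rangle+2\sqrt d\rho+d+\tfrac12.$$
Off $\mathcal E$, the bound $|\bar x|\le(1+|w|)\sigma^{-2}$ makes the contribution to the expectation negligible. Since $\nabla_w\bar x=\Sigma$, Gaussian integration by parts gives
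$$\mathbb E\,\mathrm{tr}(\Sigma\Gamma)=\mathbb E\langle w,\bar x\rangle\le D\rho.$$
With probability at least $1-1/D$, therefore, $|v|_\Gamma^2\le D^2\rho\|v\|^2$ for all $v$. Now use (3.3).

(ii) Fix $x$, put $g=\nabla\Phi(x)$, and regard $\omega=w-g$ as the variable. Let
$$G(\omega)=-\log\pi_w(x)=\log\int e^{\langle\omega,z\rangle-\mathrm{Br}_\Phi(x+z,x)}dz.$$
Put $s=\|\omega\|_*=\|\nabla V(x)\|_*$, $\phi(r)=G(r\omega)$ and $\partial=\langle\omega,\nabla_\omega\rangle$. Then $\phi''(1)=s^2$, and $|\phi'''|\le2(\phi'')^{3/2}$ by Lemma 2.1(iii). It follows that
$$\partial s\le s+s^2,\qquad\phi''(r)\ge(s^{-1}+1-r)^{-2}\quad(0<r\le1).$$
Rescaling $z$ shows that $r^de^{\phi(r)}$ is nondecreasing, so $\phi'(1/2)\ge-2d$. Consequently
$$\partial G=\phi'(1)\ge s-2-2d,\qquad-\partial\log\nu(g+\omega)\ge-|g|^2_{\Gamma^{-1}}/4.$$

Integrate the divergence of the field $s^{1/2}\nu(g+\omega)e^{-G(\omega)}\omega$. There is no boundary term, since $e^{-G}$ and $s$ grow at most polynomially. Insert the bounds on $\partial s$, $\partial G$ and $\partial\log\nu$, and integrate over $x$. Under the joint law of $(w,x)$ this yields
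$$\mathbb Es^{3/2}\le\mathbb E\big[(6d+5+|g|^2_{\Gamma^{-1}}/2)\,s^{1/2}\big].$$
By (3.2) and (3.3),
$$|g|_{\Gamma^{-1}}\le|w|_{\Gamma^{-1}}+D^3(2+\sigma|x-\bar x|),$$
which has $L^3$ norm $O(D^{7/2})$. Also $\mathbb Es^{3/2}$ is finite, because $s\le|\nabla V|/\sigma$. Hölder's inequality gives $(\mathbb Es^{3/2})^{2/3}=O(D^7)$, and Markov's inequality gives (ii).

(iii) Fix $i$ and put $\chi=kp_i$. Let $\pi_w^\chi$ be the density proportional to $e^{-V-\chi}$. For almost every $x$,
$$\pi^\chi_{w+\nabla\chi(x)}(x)=\frac{\pi_w(x)}{I(w,x)},\qquad I(w,x)=\int e^{-\mathrm{Br}_\chi(y,x)}\pi_w(y)\,dy.$$
In the identity $\iint\nu(w')\pi^\chi_{w'}(x)\,dw'dx=1$, substitute $w'=w+\nabla\chi(x)$ for each fixed $x$. We obtain
$$\mathbb E\left[\frac{\nu(w+\nabla\chi(x))}{\nu(w)\,I(w,x)}\right]=1.\tag{3.4}$$
By (3.3), $|\nabla\chi|_{\Gamma^{-1}}\le kD^3/m=1/D$. So the ratio of Gaussian densities is at least $e^{-2}$ on $\mathcal E$, and $\mathbb E[1_{\mathcal E}/I]\le e^2$.

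If $\pi(W_i(x))<m^{-3}$, then $I<2m^{-3}$. The joint probability that $\mathcal E$ holds and this happens for some $i$ is therefore at most $2e^2m^{-2}$. Markov's inequality proves (iii). ■

**Lemma 3.4.** *Let $Z$ have $K$ independent $N(0,\hat\Sigma)$ columns, where $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Fix $a,x$ with $\|a-\bar x\|\le1$ and $\|x-\bar x\|\le D$. Fix a closed convex set $W$ with $\pi(W)\ge m^{-3}$. With probability at least $1-m^{-3}$, some $|\theta|\le1$ satisfies*
$$a+Z\theta\in\tfrac1Dx+(1-\tfrac1D)W.\tag{3.5}$$

*Proof.* Use coordinates in which $\hat\Sigma=I$. Let $b$ and $\Sigma_W$ be the mean and covariance of $\pi$ conditioned on $W$. Lemma 2.1(i), applied to one-dimensional marginals, gives $|b-\bar x|=O(\lambda)$. Hence $t=x/D+(1-1/D)b-a$ has length $O(\lambda)$. It suffices to obtain $Z\theta\in t+\frac12(W-b)$.

Let $r=\lceil\log_2(4m^3)\rceil$. Suppose $r$ eigenvalues of $\Sigma_W$ are at most $\eta^2$. The corresponding $r$-dimensional marginal of $\pi$ then gives mass at least $m^{-3}/2$ to a ball of radius $\eta\sqrt{2r}$. By Lemma 2.1(ii), this mass is at most $O(\eta\sqrt r)^r$. So $\eta=\Omega(r^{-1/2})$.

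There is therefore a subspace $E\ni t$ of dimension at most $r$ such that the orthogonal projection $P$ onto $E^\perp$ satisfies $P\preceq O(\lambda)\Sigma_W$. Let $\mu$ be the gauge of $W-b$, and let $G$ be standard Gaussian. By Lemma 2.2,
$$\mathbb E\mu(PG)\le O(\sqrt\lambda)\,\mathbb E\mu(\Sigma_W^{1/2}G)=O(\lambda^{3/2}).$$

Split $Z$ into blocks $Z'$ of $K_0$ columns, where $K_0$ is a large constant times $\lambda^5$. With probability at least $0.9$, the map $(I-P)Z'$ onto $E$ has least singular value at least $\sqrt{K_0}/2$. The least-norm solution of $(I-P)Z'\theta=t$ then has $|\theta|=O(\lambda/\sqrt{K_0})$.

This solution is independent of $PZ'$, so $PZ'\theta$ is distributed as $|\theta|PG$. Thus each block gives $\mu(Z'\theta-t)\le1/2$ with probability at least $1/2$. There are $\Omega(\lambda^2)$ independent blocks, which proves the claim. ■

**Lemma 3.5.** *With probability $1-O(1/D)$ over Steps 1–3, the following holds for every $v$ with $|v|=1$ and $p(v)\ge R\sqrt\sigma/4$. With probability at least $1-e^{-D}$, Step 4(b) produces a candidate with $|\langle\nabla p(a+Z\theta+\xi_i),v\rangle|>\delta$.*

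*Proof.* Assume the conclusions of Lemmas 3.2 and 3.3. Conditionally on the $x_l,x_l'$, the columns of $Z$ are independent Gaussians. By Chebyshev's inequality, with probability $1-O(1/D)$, their covariance and $a$ satisfy the hypotheses of Lemma 3.4, and $Z$ has operator norm at most $\kappa$. The last bound makes the grid $\Theta$ fine enough for Step 4(b).

Call $x$ *reachable* if $\|x-\bar x\|\le D$ and, for every $i$, (3.5) has a solution $|\theta|\le1$ with $W=W_i(x)$. Apply Lemmas 2.1(i), 3.3(iii) and 3.4, followed by Fubini's theorem and Markov's inequality. Except with probability $1/m$ over $Z$, the unreachable points have $\pi$-measure at most $3/m$. Fix such data. None of these conditions involves $v$.

Now take $v$ as in the statement. Lemma 3.3(i) gives $\|v\|\ge8\sigma$. Put $e=v/\|v\|$ and $X=\sum_i\partial_ep_i$. By (3.1),
$$\mathbb E_\pi[XY_e]=1-\sigma^2|e|^2\ge63/64.$$
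By (3.2) and Lemma 3.3(ii), $X-\mathbb EX$ has $L^{3/2}$ norm $O(D^8)$. Let $\beta=\pi(|X|\ge1/2)$. If $\beta\le1/2$, then $|\mathbb EX|=O(D^8)$ as well. Since $\mathbb EY_e^6=O(1)$, Hölder's inequality then gives $63/64\le1/2+O(D^8)\beta^{1/6}$. In either case,
$$\pi(|X|\ge1/2)=\Omega(D^{-48}).\tag{3.6}$$

Next let $\tau=k^{-5/6}$, $\pi_\pm=\pi(\cdot\pm\tau e)$ and
$$\Delta(x)=V(x+\tau e)+V(x-\tau e)-2V(x).$$
Using $\partial_e\pi^{2/3}=-\frac23\pi^{2/3}\partial_eV$ and Lemma 3.3(ii), we get
$$\mathbb E_\pi(1-e^{-\Delta/2})=\tfrac12\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2\le\tfrac12\int|\pi_+^{2/3}-\pi_-^{2/3}|^{3/2}\le(\tau D^8)^{3/2}.$$
Hence $\pi(\Delta>1/k)=O(k^{-1/4}D^{12})=O(D^{-63})$. Together with (3.6), this shows that a fresh sample $x$ is reachable and satisfies $|X|\ge1/2$ and $\Delta\le1/k$ with probability at least $D^{-49}$. Step 4(b) meets such an $x$ except with probability $e^{-D}$.

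If a candidate $(i,0)$ works, we are done. Otherwise apply Lemma 3.2 with $y=a$ and directions $\pm v$. All but $2D^2$ indices satisfy $|\partial_vp(x+\xi_i)|\le3\delta$. Their total contribution to $|X|$ is at most $3\delta|e|\le1/4$. So some $i$ has
$$|\partial_ep_i(x)|\ge1/(8D^2).\tag{3.7}$$

Since $\mathrm{Br}_{p_i}(x\pm\tau e,x)\le\Delta(x)$, both points $x\pm\tau e$ lie in $W_i(x)$. By (3.5), both points $a+Z\theta\pm(\tau/D)e$ lie in $W_i(x)$ for some $|\theta|\le1$.

Take the power of two $r$ with $\tau/(2D)<r\|v\|\le\tau/D$. The corresponding candidate $\theta'$ has $\psi(\theta')\le(3\log m+1)/k\le D/k$. Put $y=a+Z\theta'$. As $\mathrm{Br}_{p_i}(\cdot,x)$ is convex and nonnegative,
$$|\partial_ep_i(y)-\partial_ep_i(x)|\le\frac{D/k}{r\|v\|}\le2D^{-48}.$$
With (3.7), this gives $|\partial_vp(y+\xi_i)|\ge m\|v\|/(9D^2)>\delta$. ■

**Lemma 3.6.** *Let $\ell\ge0$ be least with $\kappa^{(9/10)^\ell}\le\kappa_0$. With probability at least $1-\ell e^{-\lambda^2}$, Algorithm 1 returns an implicit $T$ such that $p\circ T$ is a $\kappa_0$-norm. Running the algorithm, or applying its output to a vector, takes time $D^{O(\ell+1)}$ and memory $d\lambda^{O(1)}\log\kappa$.*

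*Proof.* We use induction on $\ell$, noting that $\ell=O(\lambda)$. The case $\ell=0$ is immediate.

*Gradients.* There are $\kappa^{O(K)}$ possible pairs $(i,\theta)$, and $\zeta$ is independent of the other data in Steps 1–3. Apply Lemma 2.6 with step $\kappa^{-\alpha'K}$, where $\alpha'$ is a large absolute constant. Except with probability $\kappa^{-K}$, every $g_{i,\theta}$ is within $\kappa^{-2}$ of the true gradient. This holds whether or not the samples were accurate, and it implies
$$|\langle g_{i,\theta},v\rangle|\le2p(v)\quad\text{for all }v.\tag{3.8}$$
Lemma 2.6 also makes the gradient errors at the samples $y_l$ and $x+\xi_i$ negligible, because the partial derivatives of their densities have $L^1$ norm $O(1)$.

*Length of the list.* The vector chosen in Step 4(a) satisfies $p(v)\ge R|v|_M/4$. Hence $p(v)\ge R\sqrt\sigma/4$ and $|v|_M\le4/R$. Each addition multiplies $\det M$ by at least
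$$1+\delta^{-4}(\delta/2)^2/|v|_M^2>\delta^{-2}.$$
While $|\mathcal L|\le4d$, we have $\det M\le\sigma^d\delta^{-6d}$. Therefore $|\mathcal L|\le3d$.

*Success of an attempt.* An attempt uses at most $D^{52}$ samples. On the event of Lemma 3.3, both target densities have mass at most $d\sigma$ outside $3\sigma^{-2}\mathbb B$. Restrict them to this ball and rescale it to $\mathbb B$. The potentials become $O(\sqrt\kappa)$-Lipschitz.

Apply Lemma 3.1 with $\varepsilon=D^{-60}$. The exponent in $H=D^{O(1)}$ does not depend on $\alpha$. For large $\alpha$, all calls to Round therefore concern $\kappa^{9/10}$-norms, and the induction hypothesis applies. The total sampling error is $O(1/D)$. By Lemma 3.5, an attempt reaches Step 5 with probability at least $1/2$. So, except with probability $e^{-\lambda^2}$, some attempt reaches Step 5 and (3.8) holds for it.

*Progress.* At Step 5, $p(Tz)\le2R\sqrt d\,|z|$. By (3.8),
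$$|z|\le2|Tz|_M\le2\big(\sqrt\sigma\,\kappa+2\sqrt{3d}\,\delta^{-2}\big)\,p(Tz).$$
Thus $p\circ T_1$ is a $D^{O(1)}\kappa^{7/8}$-norm, again with an exponent independent of $\alpha$. For large $\alpha$ it is a $\kappa^{9/10}$-norm, and correctness follows by induction.

*Precision.* Keep samples, Gaussians and stored vectors to $O(K\log\kappa)$ bits. With a large enough constant, rounding changes $\pi_w$ in total variation, the difference quotients, and $\psi$ by less than any prescribed power of $1/\kappa$. The estimates above have room for these errors.

The matrices $M$ and $T$ are exact deterministic functions of the stored bits and the oracle, so recomputation is consistent. Every derived oracle comes from sums, affine substitutions and bisection. It needs only $O(\log\kappa)$ additional bits from the oracle it calls.

*Resources.* One level stores $O(K)$ vectors, a seed, and $3d$ pairs of $O(K\log\kappa)$ bits each. The ellipsoid method [27] minimizes the $K$-dimensional convex function $\psi$ in polynomial time with $K^{O(1)}\log\kappa$ bits. Lemma 2.5 handles the matrices. The nesting depth of all routines is $O(\ell+1)$, which gives the memory bound.

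Let $\mathsf T(\kappa)$ bound both running times in the statement. One level makes $D^{O(1)}$ recursive calls and applications of their outputs. Each query to a derived norm costs $D^{O(1)}$ operations and queries to $p$. Hence $\mathsf T(\kappa)\le D^{O(1)}\mathsf T(\kappa^{9/10})$, which gives the time bound. ■

**Theorem 3.7.** *Let $\kappa\ge3$, $0<\varepsilon\le1/2$ and $N=d\log\kappa/\varepsilon$. Let $U$ be convex and $\kappa$-Lipschitz on $\mathbb B$, and given by an oracle. A randomized algorithm samples the density proportional to $e^{-U}$ on $\mathbb B$ within total variation $\varepsilon$, using the memory and time in (1.3).*

*Proof.* Take $D$ to be a power of two comparable to a large constant times $N^2$. Apply Lemma 3.1 with error $\varepsilon/2$. Since $H=N^{O(1)}$, we have $d\log(H\kappa)\le D$. Lemma 3.6 applies with $\ell=O(\log(2+\log\kappa/\log N))$, and the failure probabilities sum to less than $\varepsilon/2$. ■

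**Corollary 3.8.** *With $\kappa,\varepsilon$ as above, let $f$ be convex and $\kappa$-Lipschitz on $\mathbb B$, given by an oracle, with $\min f\le-1$. Put $\mathcal S=\{x\in\mathbb B:f(x)\le0\}$. Within the bounds (1.3), and without a starting point in $\mathcal S$, one can:*

(i) *sample uniformly from $\mathcal S$ within total variation $\varepsilon$;*

(ii) *estimate $\mathrm{vol}\,\mathcal S$ within a factor $1\pm\varepsilon$, with probability at least $3/4$;*

(iii) *estimate the centroid of $\mathcal S$ within $\varepsilon$ in the norm of its inverse covariance, with probability at least $3/4$.*

*Proof.* Put $\mathcal S_t=\{x\in\mathbb B:f\le t\}$. Dilation about a minimizer gives
$$\mathrm{vol}\,\mathcal S_{t'}\le\Big(\frac{1+t'}{1+t}\Big)^d\mathrm{vol}\,\mathcal S_t\qquad(t'\ge t\ge0).$$
For $\beta=2d/\varepsilon$, it follows that
$$\int_{\mathbb B}e^{-\beta f_+}=\int_0^\infty\beta e^{-\beta t}\,\mathrm{vol}\,\mathcal S_t\,dt\le\frac{\mathrm{vol}\,\mathcal S}{1-\varepsilon/2}.$$
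Theorem 3.7, with $U=\beta f_+$ and error $\varepsilon/2$, gives (i).

For (ii), take $1+t_j=2^{j/d}$. Successive volume ratios lie in $[1/2,1]$, and $\mathcal S_{t_j}=\mathbb B$ after $O(d\log\kappa)$ steps. Estimate each ratio from $N^{O(1)}$ samples and keep a running product.

For (iii), average $O(d/\varepsilon^2)$ samples. In both cases sampling error $N^{-O(1)}$ suffices, which changes only the constants in (1.3). ■

In particular, Corollary 3.8 covers every convex body between $\kappa^{-1}\mathbb B$ and $\mathbb B$ with a membership oracle: take $f$ to be its gauge minus one.

## 4. Application

Consider (1.1) on $\mathbb B$. Suppose $F(u)=\max\{c(u),q(Au)\}$ is $L$-Lipschitz and $\min_{\mathbb B}F\le-\eta$, where $L$ and $\eta>0$ are known. Corollary 3.8 applies to $f=F/\eta$ with $\kappa=3+L/\eta$. Only values of $F$ are used. Neither projections nor the adjoint $A^*$ are needed.

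If the problem is merely consistent in $\mathbb B$, take $f=F/\eta-1$. The same conclusions then hold for the set of $\eta$-approximate solutions.

In compressed sensing, as in [6], one observes
$$y=Au+\varphi,\qquad A\in\mathbb R^{d'\times d},\quad d'<d.\tag{4.1}$$
Let $u$ be uniform in $\{\|u\|_1\le t\}$, and let the noise $\varphi$ be independent and uniform in the Euclidean ball of radius $\eta$. The posterior distribution of $u$ is then uniform on the SFP solution set
$$\mathcal S=\{u:\|u\|_1\le t,\ |Au-y|\le\eta\}.\tag{4.2}$$
The centroid of $\mathcal S$ is the estimator with least mean square error. Its volume determines the marginal likelihood of $(t,\eta)$.

Fix $s\in(0,1)$. With probability at least $1-(d+d')s$, we have $\|u\|_1\le(1-s)t$ and $|\varphi|\le(1-s)\eta$. On this event, Corollary 3.8 applies in the variable $x=u/t$, with
$$f(x)=\frac1s\max\Big\{\|x\|_1-1,\ \frac{|tAx-y|}\eta-1\Big\},\qquad\kappa=3+\frac{\sqrt d+t\|A\|}{s}\max\{1,\eta^{-1}\}.$$
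Any upper bound on $\|A\|$ may be used. Posterior samples, the posterior mean and the marginal likelihood can thus be approximated in working memory nearly linear in $d\log\kappa$. The time is quasi-polynomial in $d\log\kappa/\varepsilon$, so the noise level enters only through its logarithm.

## 5. Conclusions

Ill-conditioned convex sets, including the solution sets of split feasibility problems with a Slater margin, can be sampled and measured from function values in quasi-polynomial time while storing only polylogarithmically many vectors. The rounding matrix is recomputed from gradients at points with a short common description.

The constants are large, and we make no claim of practical speed. We do not obtain time polynomial in $d$ and $\log\kappa$: our exponent grows with the depth of the recursion, and we do not know whether this is necessary.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

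[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[3] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004) 1261–1266.

[4] F. Wang, H. Yu, An inertial relaxed CQ algorithm with an application to the LASSO and elastic net, Optimization (2020), doi:10.1080/02331934.2020.1763989.

[5] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012) 085004.

[6] D. Kitkuan, K. Muangchoo, Inertial relaxed CQ algorithm with an application to signal processing, Thai J. Math. 18 (2020) 1091–1103.

[7] M. Dyer, A. Frieze, R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, J. ACM 38 (1991) 1–17.

[8] D. Applegate, R. Kannan, Sampling and integration of near log-concave functions, STOC (1991) 156–163.

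[9] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

[10] H. Jia, A. Laddha, Y.T. Lee, S. Vempala, Reducing isotropy and volume to KLS: faster rounding and volume algorithms, arXiv:2008.02146.

[11] Y.P. Liu, R. Peng, A. Stepin, C. Tang, Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

[12] B. Woodworth, N. Srebro, Open problem: the oracle complexity of convex optimization with limited memory, arXiv:1907.00762.

[13] A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, arXiv:2203.15260.

[14] M. Menart, A. Nikolov, O. Shamir, Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827.

[15] M. Blanchard, J. Zhang, P. Jaillet, Memory-constrained algorithms for convex optimization via recursive cutting-planes, arXiv:2306.10096.

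[16] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720.

[17] J. Yu, M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320.

[18] K. Chaudhuri, C. Monteleoni, A. Sarwate, Differentially private empirical risk minimization, J. Mach. Learn. Res. 12 (2011) 1069–1109.

[19] P. Bizeul, B. Klartag, Distances between non-symmetric convex bodies: optimal bounds up to polylog, arXiv:2510.20511.

[20] S. Bubeck, R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, Math. Oper. Res. 44 (2019) 264–276.

[21] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976) 366–389.

[22] S. Bobkov, M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, IEEE Trans. Inform. Theory 57 (2011) 4940–4954.

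[23] A. Frieze, R. Kannan, N. Polson, Sampling from log-concave distributions, Ann. Appl. Probab. 4 (1994) 812–837.

[24] N. Nisan, Pseudorandom generators for space-bounded computation, Combinatorica 12 (1992) 449–461.

[25] Y. Liu, H.-A. Nguyen, J. Yang, Numerical linear algebra in linear space, preprint (2025).

[26] Y.T. Lee, A. Sidford, S. Vempala, Efficient convex optimization with membership oracles, COLT (2018).

[27] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
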